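# Optimal normalization in factor-augmented regressions with weak factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individual coefficients of a factor-augmented regression are defined only after a rotation of the factors has been chosen. Under the principal component (PC) rotation they are hard to estimate when two signal eigenvalues are close. We ask whether another identification restriction can do better, and minimize risk over the restriction and the estimator jointly. In the Gaussian model, the PC restriction is asymptotically minimax, with the exact constant, among all rules that select factors from the common component, even when signs and labels are ignored. The unavoidable excess over the observed-factor risk is $T^{-1}\sum_{j<k}(\sqrt{\lambda_j}-\sqrt{\lambda_k})^{-2}$. A restriction drawn at random in advance can beat this bound, and we find the optimal rate for such restrictions at all eigengaps. We also construct one that gives normal inference on a fixed target with no eigengap condition, under serially and cross-sectionally dependent errors. When $N\asymp T$ and the eigenvalues are tied at order $N^\alpha$, the root-$T$ rate is attainable under some randomized restriction if and only if $\alpha\ge1/2$.

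**Keywords.** Factor model, Weak factors, Identification restriction, Rotation uncertainty, Minimax risk, Factor-augmented regression

## 1 Introduction

A factor-augmented regression predicts a variable from $r$ latent factors that also drive a large panel (Stock and Watson, 2002; Bai and Ng, 2006). It takes the form $y_{t+h}=\gamma^{*\prime}f_t^*+\beta'w_t+\epsilon_{t+h}$, with $x_{t,i}=b_i^{*\prime}f_t^*+e_{t,i}$ for $t\le T$ and $i\le N$. The panel determines only the space spanned by the factors. A statement about one coefficient therefore needs a *normalization*, that is, a rule that picks a basis of this space. We determine how accurately the coefficients can be estimated under the best such rule.

### 1.1 Fixed targets and close eigenvalues

Most distribution theory centers the estimator at a rotation of $\gamma^*$ that depends on the sample (Gonçalves and Perron, 2014; Bai and Ng, 2023). Jiang, Uematsu and Yamagata (2023) instead impose the PC restrictions on the common component, which gives a target $\gamma^0$ that is free of the errors. Jiang and Yamagata (2026) justify the bootstrap for $\gamma^0$ when the signal eigenvalues $\lambda_k\asymp N^{\alpha_k}$ are well separated. Their simulations show large distortions when two eigenvalues are close, and they propose a diagnostic for this *rotation uncertainty*.

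The PC restrictions are one choice among many. Triangular loadings, varimax and rotation towards a given matrix make no reference to eigenvalues (Anderson and Rubin, 1956; Bai and Ng, 2013). One might therefore expect a better choice of target to remove rotation uncertainty.

### 1.2 The best normalization

Our first result is that no choice does so uniformly. In the Gaussian model of Section 2,
$$
\inf_{\text{normalization}}\ \inf_{\text{estimator}}\ \sup_{\text{signal}}\ \mathrm{MSE}
=\frac{1+o(1)}{T}\Big\{r\sigma^2+\sum_{j<k}\frac1{(\sqrt{\lambda_j}-\sqrt{\lambda_k})^2}\Big\}
$$
whenever the right side tends to zero. The supremum is over signals with the given eigenvalues, and the PC normalization attains the infimum. Eigengaps thus limit the accuracy of every identification scheme, including those that never mention eigenvalues.

### 1.3 Randomized normalizations

The answer changes if the rule may depend on a random seed drawn in advance. Given the seed, the target is still a function of the signal alone. Our second result is that the optimal rate becomes
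$$
\frac1{\sqrt T}+\max_{j<r}\ \min\Big\{\frac1{\sqrt T(\sqrt{\lambda_j}-\sqrt{\lambda_{j+1}})},\ \frac{\min(N,T)}{T\lambda_j}\Big\}.
$$
The new term does not involve the gaps, and it is of the order of a *squared* subspace estimation error. Our third result uses this to obtain ordinary normal inference on a fixed target with no eigengap condition.

### 1.4 Related work

Hamilton, Waggoner and Zha (2007) show by example that normalization affects inference. Topological obstructions to continuous selection appear in Ellis (2004) and Dym, Lawrence and Siegel (2024), without risk bounds.

When the estimand is an eigenvector, Koltchinskii, Löffler and Nickl (2020) give efficiency bounds. Cheng, Wei and Chen (2021), Agterberg (2023), Paindaveine, Remy and Verdebout (2020) and Dinh, Le and Ho (2026) treat small gaps. Rohe and Zeng (2023) and Bing, He, Jin and Zhang (2023) analyze varimax under restrictions on the factor distribution. All of these papers fix the estimand. We know of no earlier work that finds an exact minimax constant, or the rate in Section 1.3, when the estimand is optimized too.

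Several tools are borrowed. Bounding an energy by the lengths of non-contractible curves follows Croke (1987). The randomized lower bound uses a discrete form of the geometric phase (Berry, 1984). The randomized constructions use correlated sampling (Kleinberg and Tardos, 2002; Angel and Spinka, 2019) and sign hashing (Charikar, 2002), with a shared seed as in Impagliazzo, Lei, Pitassi and Sorrell (2022). Weights that are independent of the errors also underlie Fan and Liao (2022).

Section 2 sets up the problem, Sections 3 and 4 state the results, and Section 5 concludes. The Appendix contains the proofs, followed by the auxiliary lemmas.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest singular value. $\mathrm{St}(\ell,q)$ is the set of $\ell\times q$ matrices with orthonormal columns, and $\mathrm{pol}(M)=M(M'M)^{-1/2}$. We put $n=\min(N,T)$ and $1/0=\infty$. Limits are taken as $N,T\to\infty$ with $r\ge2$ fixed and known. Positive constants $c$ and $C$ may change from line to line.

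## 2 Factor-augmented regression and normalizations

In matrix form,
$$
X=S+E,\qquad y=\mu+W\beta+\epsilon,
$$
where $S=F^*B^{*\prime}$ is $T\times N$ of rank $r$ and $\mu=F^*\gamma^*$. We treat $S$, $\mu$ and the $T\times p$ matrix $W$ as nonrandom. Write
$$
S=UDV',\qquad D=\mathrm{diag}(s_1,\dots,s_r),\qquad s_j=\sqrt{T\lambda_j},
$$
with $U\in\mathrm{St}(T,r)$, $V\in\mathrm{St}(N,r)$ and $\lambda_1\ge\dots\ge\lambda_r>0$. Let $\mathcal S(\Lambda)$ be the set of signals with spectrum $\Lambda=(\lambda_1,\dots,\lambda_r)$.

The PC-normalized factors are $F^0=\sqrt T\,U$, and $\gamma^0=U'\mu/\sqrt T$. The leading $r$ singular vectors and values of $X$ are $(\hat u_j,\hat v_j,\hat s_j)$, collected in $(\hat U,\hat V,\hat D)$. The eigenvalues of $XX'/T$ are $\hat\lambda_1\ge\dots\ge\hat\lambda_T$.

**Definition 1.** A *normalization* $\nu$ is a Borel map that assigns to each $S$ a basis $F^\nu(S)\in\mathbb R^{T\times r}$ of its column space, with $T^{-1}F^{\nu\prime}F^\nu\preceq I_r$. Its target $\gamma^\nu$ solves $F^\nu\gamma^\nu=\mu$. A *randomized normalization* may also depend on a seed, which is independent of the signal and the errors and is available to the estimator.

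No continuity is required. Every orthogonal rotation criterion qualifies once its ties are broken. Some restriction on scale is needed, since inflating the factors would shrink all coefficients. Oblique factors with unit second moments qualify after division by $\sqrt r$.

Many criteria determine the factors only up to sign and order, so we do not penalize such errors. With $\mathcal G$ the group of signed permutation matrices, the loss is based on
$$
d(a,b)=\min_{\Pi\in\mathcal G}\|a-\Pi b\|.
$$

**Assumption 1** (Gaussian model). There is no $W$. The entries of $E$ are $N(0,1)$, those of $\epsilon$ are $N(0,\sigma^2)$ with $\sigma>0$ fixed, and all are independent.

**Assumption 2** (Signal strength). $\omega^2:=(N+T)/(T\lambda_r)\to0$.

If $\lambda_r\asymp N^{\alpha_r}$, Assumption 2 says that $\alpha_r>0$ and $N^{1-\alpha_r}/T\to0$. It restricts neither the eigengaps nor $\lambda_1/\lambda_r$.

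To favor no direction in the factor space, we average over $\gamma^0\sim N(0,I_r)$. Equivalently $\mu\sim N(0,TUU')$, which involves no choice of basis. Let $\mathbb P_S$ and $\mathbb E_S$ refer to the resulting law, and define
$$
R(S)=R(S;\nu,\hat\gamma)=\mathbb E_S\,d(\hat\gamma,\gamma^\nu)^2,\qquad \bar R(\nu,\hat\gamma)=\sup_{S\in\mathcal S(\Lambda)}R(S).
$$
The unit variances of $E$ and $\gamma^0$ only fix the units of $X$ and $y$. In all lower bounds, $\nu$ and $\hat\gamma$ may depend on $\Lambda$ and $\sigma$.

## 3 Minimax optimality of the PC normalization

Define
$$
\mathcal V(\Lambda)=\frac{r\sigma^2}T+\sum_{j<k}\frac1{(s_j-s_k)^2}.
$$
The first term is the risk of least squares on observed factors.

### 3.1 A lower bound for every normalization

**Theorem 1** (Lower bound). *Let Assumption 1 hold and $n\ge r+2$. There are $c,C>0$, depending only on $r$, such that the following hold for every $\Lambda$, normalization $\nu$ and estimator $\hat\gamma$.*

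*(i) If $\bar R=\bar R(\nu,\hat\gamma)\le c$, then the $\lambda_j$ are distinct, and for all $U$ and $V$,*
$$
\int R(UQDQ'V')\,dQ\ \ge\ (1-C\bar R^{1/8})\,\mathcal V(\Lambda),
$$
*where $dQ$ is the uniform distribution on the $r\times r$ orthogonal matrices.*

*(ii)* $\displaystyle\sup_{S\in\mathcal S(\Lambda)}\mathbb P_S\Big\{d(\hat\gamma,\gamma^\nu)>\frac c{1+\min_j(s_j-s_{j+1})}\Big\}\ge\frac1{20}.$

Part (i) says more than a worst-case bound. Once a target is uniformly estimable, the cost $\mathcal V(\Lambda)$ is paid on average within *every* pair of factor and loading spaces.

The idea is to turn two singular directions of $S$ through the angle $\pi$. The signal returns to itself along a path of length $\sqrt2\pi(s_j-s_k)$, which is short when the gap is small. A topological argument shows that the factors of any uniformly estimable normalization must also make a half turn. The PC factors do so at the least possible cost.

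### 3.2 Attainment

For $l=1,2$ put $\hat m_{l,j}=\sum_{k=r+1}^T(1-\hat\lambda_k/\hat\lambda_j)^{-l}$. Let $\hat c_j>0$ be such that $\hat c_j^2$ is the point of $[1,2]$ nearest to $1+\hat m_{2,j}/(T\hat\lambda_j-\hat m_{1,j})$. Define
$$
\hat\gamma^{\rm pc}_j=\hat c_j\,\hat u_j'y/\sqrt T .
$$
This is least squares on the PC factors, corrected for attenuation in the manner of Nadakuditi (2014). It does not use $\Lambda$.

**Theorem 2** (Exact minimax risk). *Let Assumptions 1 and 2 hold. If $\mathcal V(\Lambda)\to0$, then*
$$
\inf_\nu\inf_{\hat\gamma}\bar R(\nu,\hat\gamma)=(1+o(1))\,\mathcal V(\Lambda),
$$
*and the PC normalization with $\hat\gamma^{\rm pc}$ attains this value. If also $\sqrt T/\lambda_r\to0$, so does uncorrected least squares. If $\mathcal V(\Lambda)\not\to0$, the left side does not tend to zero.*

**Remark 1** (The rotation-uncertainty diagnostic). The squared diagnostic of Jiang and Yamagata (2026) is the bootstrap variance of the PC rotation gap divided by the usual variance of the coefficient. By the expansion in Lemma A.3(iii), its first-order population counterpart is
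$$
\mathrm{RU}_j^2=\sigma^{-2}\sum_{k\ne j}(\gamma_k^0)^2\frac{\lambda_j+\lambda_k}{(\lambda_j-\lambda_k)^2}.
$$
The minimax risk is asymptotically $T^{-1}\sigma^2\sum_j(1+\mathbb E\,\mathrm{RU}_j^2)$. A quantity introduced for one rotation is thus an information bound for all of them.

**Remark 2** (Smaller parameter spaces). The proof of Theorem 1 uses only the signals $U_0LDL'V_0'$, where $L\in\mathrm{St}(r+2,r)$ varies and $U_0,V_0$ are arbitrary fixed matrices with $r+2$ orthonormal columns. Theorem 2 therefore holds on any subset of $\mathcal S(\Lambda)$ that contains one such family. Bounded factors and loadings, or loadings confined to a common subset of the series, are compatible with this. Assumptions that exclude these families, such as simple structure in the loadings, can lower the risk.

## 4 Randomized normalizations and inference without eigengaps

### 4.1 The optimal rate

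Define
$$
\varrho(\Lambda)=\frac1{\sqrt T}+\max_{j<r}\min\Big\{\frac1{s_j-s_{j+1}},\ \frac n{s_j^2}\Big\}.
$$
In this section, probabilities include the seed.

**Theorem 3** (Optimal rate under randomization). *Let Assumptions 1 and 2 hold.*

*(i) There is $c>0$, depending only on $r$ and $\sigma$, such that for large $N,T$, every randomized normalization and estimator satisfy*
$$
\int\mathbb P_S\{d(\hat\gamma,\gamma^\nu)>c\,\varrho(\Lambda)\}\,dS\ge1/20 .
$$
*Here $dS$ is the law of $UDV'$ for independent uniform $U$ and $V$.*

*(ii) For each $\eta>0$ there are a constant $C_\eta$, a randomized normalization and an estimator such that, for large $N,T$,*
$$
\sup_{S\in\mathcal S(\Lambda)}\mathbb P_S\{d(\hat\gamma,\gamma^\nu)>C_\eta\,\varrho(\Lambda)\}\le\eta .
$$

The construction in (ii) is tuned to $\Lambda$ and $\eta$. Fixing a good seed in it shows that $\varrho(\Lambda)$ is also the optimal rate for nonrandom normalizations at a uniformly drawn signal.

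**Remark 3** (Phase boundaries). Let $r=2$, $N\asymp T$, $\lambda_1\asymp\lambda_2\asymp N^\alpha$ with $\alpha>0$, and $1-\lambda_2/\lambda_1\asymp N^{-b}$. Theorems 1–3 give the following necessary and sufficient conditions.

| Best normalization | Uniform consistency | Uniform root-$T$ rate |
|---|---|---|
| Nonrandom | $b<(1+\alpha)/2$ | $b\le\alpha/2$ |
| Randomized | always | $b\le\alpha/2$ or $\alpha\ge1/2$ |

By Theorem 1(ii), the difference between the rows is due to randomization and not to the change from mean squared error to error probability.

### 4.2 Anchored factors

An *anchor* is a seed-dependent $\ell\times q$ matrix $G(P)$ attached to each rank-$q$ orthogonal projection $P$ of $\mathbb R^\ell$. It should lie close to the range of $P$, yet usually stay exactly the same when $P$ is perturbed. We use two constructions, each with a parameter $\kappa\ge1$.

*Sign anchor.* For integer $\kappa$, the seed consists of independent $N(0,I_\ell)$ vectors $g_{ik}$, $0\le i\le\kappa$, $1\le k\le q$. Column $k$ of $G(P)$ is
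$$
\kappa^{-1}\sum_{i=1}^\kappa\mathrm{sign}(g_{ik}'Pg_{0k})\,g_{ik}.
$$

*Gaussian anchor.* Let $p_P$ be the density of a matrix with independent $N(0,P+\kappa^{-1}(I-P))$ columns. The seed is a Poisson process $\{(G_i,h_i,t_i)\}$ with Lebesgue intensity on $\mathbb R^{\ell\times q}\times(0,\infty)^2$. Among the points with $h_i\le p_P(G_i)$, take the one with the smallest $t_i$ and set $G(P)=G_i$.

For $Y\in\mathrm{St}(\ell,q)$ define
$$
H(Y)=\mathrm{pol}\big(Y'G(YY')\big).
$$
The basis $YH(Y)$ depends on $Y$ only through $YY'$. It is well defined almost surely for each $Y$, and any measurable convention may be used otherwise. With $\ell=T$ and $q=r$, the procedure is as follows.

1. Draw and record the seed. This defines $F^\nu=\sqrt T\,UH(U)$ and the target $\delta^\nu=(\gamma^{\nu\prime},\beta')'$.
2. Compute $\tilde F=\sqrt T\,\hat UH(\hat U)$ with the same seed.
3. Regress $y$ on $\tilde Z=(\tilde F,W)$ to obtain $\tilde\delta$.

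With high probability the sample anchor equals the population anchor, which does not depend on the errors.

### 4.3 Normal inference on the fixed target

Let $Z^0=(F^0,W)$ and $Z^\nu=(F^\nu,W)=Z^0\Phi$, where $\Phi=\mathrm{diag}(H(U),I_p)$.

**Assumption 3** (Dependent errors).

(i) $\mathbb E[E]=0$, $\|\mathrm{Var}(\mathrm{vec}\,E)\|\le C$ and $\|E\|^2=O_p(N+T)$.

(ii) $\mathbb E[\epsilon\mid E]=0$ and $\|\mathrm{Var}(\epsilon\mid E)\|\le C$.

(iii) $\|\gamma^0\|\le C$, $T^{-1}Z^{0\prime}Z^0\to\Sigma_{ZZ}$ and $T^{-1/2}Z^{0\prime}\epsilon\to_d N(0,\Sigma_{Z\epsilon})$, with both matrices positive definite.

Put $\Sigma_\delta=\Sigma_{ZZ}^{-1}\Sigma_{Z\epsilon}\Sigma_{ZZ}^{-1}$.

**Theorem 4** (Inference without eigengaps). *Let Assumption 3 hold. Suppose that either*

- *$T^{1/2}\omega^2\to0$ and the Gaussian anchor is used with $\kappa=T^{1/2}$, or*
- *$T^{2/3}\omega^2\to0$ and the sign anchor is used with $\kappa=\lceil T^{1/3}\rceil$.*

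*Then $T^{-1}\tilde F'F^\nu=I_r+o_p(T^{-1/2})$, and*
$$
\sqrt T(\tilde\delta-\delta^\nu)=(T^{-1}Z^{\nu\prime}Z^\nu)^{-1}T^{-1/2}Z^{\nu\prime}\epsilon+o_p(1).
$$
*Hence $\hat\Sigma^{-1/2}\sqrt T(\tilde\delta-\delta^\nu)\to_d N(0,I_{r+p})$ for any covariance estimator satisfying $\hat\Sigma=\Phi'\Sigma_\delta\Phi+o_p(1)$.*

The estimator behaves as if the factors were observed, even at exact ties, and its tuning depends only on $T$. When $N\asymp T$, the first rate condition is $\alpha_r>1/2$. Theorem 3(i) shows that no normalization can extend the conclusion to $\alpha_r<1/2$.

**Remark 4** (Computation and interpretation). We know of no efficient way to evaluate the Gaussian anchor. The sign anchor takes $O(T^{4/3})$ operations. For $N\asymp T$ it requires $\alpha_r>2/3$, which includes every factor strength simulated by Jiang and Yamagata (2026). Anchored factors are reproducible: two panels with the same factor space and the same seed have the same target. They are not ordered by explained variance.

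## 5 Conclusion

Among nonrandom identification restrictions, the PC restriction is asymptotically minimax, and the rotation uncertainty it displays is an information bound. Randomizing the restriction caps the cost of a small eigengap at $\min(N,T)/(T\lambda_j)$, and no rule achieves a smaller order.

The exact constant is established for homoskedastic Gaussian errors and an isotropic average over coefficients. Its form under heteroskedasticity remains open, as does a fast anchor for $1/2<\alpha_r\le2/3$.

## Appendix A. Proofs and auxiliary results

Let $a^\downarrow$ list the absolute values of the entries of $a$ in decreasing order. By the rearrangement inequality, $d(a,b)=\|a^\downarrow-b^\downarrow\|$. For matrices put $d(A,B)=\min_{\Pi\in\mathcal G}\|A-\Pi B\|_F$.

Throughout, $\gamma\sim N(0,I_r)$, $\|f\|_\gamma^2=\mathbb E\|f(\gamma)\|_F^2$ and $\phi_A(\gamma)=(A\gamma)^\downarrow$. Thus $\|\phi_A-\phi_B\|_\gamma\le d(A,B)$. We often use the separation property
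$$
\|\Pi A-\tilde\Pi A\|_F\ge2\sigma_{\min}(A)\quad\text{for distinct }\Pi,\tilde\Pi\in\mathcal G. \tag{A.1}
$$

### A.1 Proof of Theorem 1

Fix $U_0\in\mathrm{St}(T,r+2)$ and $V_0\in\mathrm{St}(N,r+2)$. The manifold $\mathcal L=\mathrm{St}(r+2,r)$ is compact, connected and simply connected. For $L\in\mathcal L$ put
$$
S(L)=U_0LDL'V_0',\qquad \mu(L,\gamma)=\sqrt T\,U_0L\gamma .
$$
Any given pair $(U,V)$ equals $(U_0L,V_0L)$ for suitable $U_0,V_0,L$. The target at $(S(L),\mu(L,\gamma))$ is $A(L)\gamma$, where $F^\nu(S(L))A(L)=\sqrt T\,U_0L$. Definition 1 gives $\sigma_{\min}(A(L))\ge1$.

Suppose that, for a sufficiently small $\varepsilon>0$,
$$
\mathbb P_{S(L)}\{d(\hat\gamma,\gamma^\nu)>5\varepsilon\}\le1/20\quad\text{for all }L. \tag{A.2}
$$
By Markov's inequality this holds whenever $\varepsilon^2\ge\bar R$.

**Step 1: a continuous version of the normalization.** If $\|L-\tilde L\|$ is below some positive threshold, the laws of the data at $(L,\gamma)$ and $(\tilde L,\gamma)$ have expected total variation distance at most $1/10$. Lemma A.1(ii) then gives $d(A(L),A(\tilde L))\le\delta:=C\varepsilon$. By Lemma A.2, there is a continuous map $\bar A$ on $\mathcal L$ with $d(\bar A(L),A(L))\le\delta$.

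**Step 2: the normalization makes a half turn.** Fix $L$ and $j<k$. Let $J_\theta$ be the rotation by $\theta$ in coordinates $(j,k)$, and put
$$
K(\theta)=\bar A(LJ_\theta)J_\theta',\qquad\text{so that}\quad\sigma_{\min}(K(\theta))\ge1-\delta.
$$
The target at $(S(LJ_\theta),\mu(L,\gamma))$ is $A(LJ_\theta)J_\theta'\gamma$. It has period $\pi$ in $\theta$, because $S(LJ_\theta)$ does. Hence
$$
\|K(\theta+\pi)-\Pi K(\theta)\|_F\le2\delta
$$
for some $\Pi\in\mathcal G$. By (A.1) and continuity, $\Pi$ is unique and does not depend on $\theta$. It has three properties.

First, $\Pi^2=I$, by (A.1) and $K(2\pi)=K(0)$.

Second, $\det\Pi=1$, because $K(0)$, $K(\pi)$ and $\Pi K(0)$ are connected through invertible matrices.

Third, $\Pi\ne I$. To see this, note that the loop $LJ_\theta$, $0\le\theta\le2\pi$, is contractible in $\mathcal L$. So the loop $K$ is homotopic in $GL(r)$ to $\bar A(L)J_\theta'$. This loop generates the fundamental group of its component, which is $\mathbb Z$ for $r=2$ and $\mathbb Z/2$ for $r\ge3$. If $\Pi=I$, then $K$ is also homotopic, along line segments, to $\{K(\theta)+K(\theta+\pi)\}/2$. That is a loop traversed twice, and it cannot be a generator of either group.

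The eigenvalue $-1$ of the symmetric matrix $\Pi$ therefore has multiplicity at least two. So there are orthonormal $x_1,x_2$ with
$$
\|K(\pi)'x_l+K(0)'x_l\|\le2\delta,\qquad l=1,2. \tag{A.3}
$$

**Step 3: proof of (ii).** With $u_j,v_j$ the columns of $U_0L$ and $V_0L$,
$$
\partial_\theta S(LJ_\theta)\big|_{\theta=0}=(s_j-s_k)(u_jv_k'+u_kv_j'). \tag{A.4}
$$
The signal thus moves at speed $\sqrt2(s_j-s_k)$. By Lemma A.1(ii), $d(K(\theta),K(\tilde\theta))\le C\varepsilon$ whenever $|\theta-\tilde\theta|\le c/(s_j-s_k)$. By continuity and (A.1), the minimizing signed permutation is the identity.

Summing over a partition of $[0,\pi]$ and using (A.3) gives
$$
1\le\|K(\pi)-K(0)\|_F\le C\varepsilon(1+s_j-s_k).
$$
So (A.2) fails for smaller $\varepsilon$, which proves (ii).

**Step 4: the mean of the estimator follows the half turn.** From now on let $\varepsilon^2\ge\bar R$. Let $f(S,\mu)$ be the mean of $\hat\gamma^\downarrow$ at the parameter $(S,\mu)$. The estimator has a finite second moment at some parameter of this Gaussian shift family, so $f$ is finite and smooth everywhere.

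Put $f_\theta(\gamma)=f(S(LJ_\theta),\mu(L,\gamma))$. Jensen's inequality gives
$$
\|f_\theta-\phi_{K(\theta)}\|_\gamma\le\varepsilon+\delta. \tag{A.5}
$$
Let $h=\sqrt\varepsilon$ and $\theta_0=0$. Let $\theta_{i+1}$ be the first time after $\theta_i$ at which $\|K(\theta)-K(\theta_i)\|_F=h$, and let $\theta_m$ be the last of these times in $[0,\pi]$.

The vectors $p_{l,i}=K(\theta_i)'x_l$ have norm at least $1-\delta$. The angle between $p_{l,i}$ and $p_{l,i+1}$ is therefore at most $(1+Ch)\|p_{l,i+1}-p_{l,i}\|$. By (A.3), the angle between $p_{l,0}$ and $p_{l,m}$ is at least $\pi-Ch$. Hence
$$
2\pi-Ch\le\sum_{i<m}\sum_{l=1}^2\|p_{l,i+1}-p_{l,i}\|\le\sqrt2\,mh .
$$
By Minkowski's inequality, (A.5) and Lemma A.1(iii),
$$
\int_0^\pi\|\partial_\theta f_\theta\|_\gamma\,d\theta\ \ge\ \sum_{i<m}\|f_{\theta_{i+1}}-f_{\theta_i}\|_\gamma\ \ge\ mh(1-C\sqrt h)\ \ge\ \sqrt2\pi(1-C\varepsilon^{1/4}).
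$$
Let $e_{jk}(L)$ denote $\|\partial_\theta f_\theta\|_\gamma^2$ at $\theta=0$. Since the law of $\gamma$ is rotation invariant, the value at a general $\theta$ is $e_{jk}(LJ_\theta)$. The Cauchy–Schwarz inequality gives
$$
\frac1\pi\int_0^\pi e_{jk}(LJ_\theta)\,d\theta\ge2(1-C\varepsilon^{1/4}).
$$
This holds for every $L$, and $dQ$ is invariant under $Q\mapsto QJ_\theta$. Therefore
$$
\int e_{jk}(LQ)\,dQ\ge2(1-C\varepsilon^{1/4}). \tag{A.6}
$$
In particular $s_j\ne s_k$, since otherwise $e_{jk}\equiv0$ by (A.4).

**Step 5: the information inequality.** The directions (A.4) are mutually orthogonal and have Fisher information $2(s_j-s_k)^2$. The $r$ directions $\partial\mu/\partial\gamma_l$ are orthogonal to these and to each other, and have information $T/\sigma^2$.

Apply the Cramér–Rao inequality to each coordinate of $\hat\gamma^\downarrow$ and integrate over $\gamma$. This gives
$$
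R(S(L))\ge\frac{\sigma^2}T\|\nabla f_0\|_\gamma^2+\sum_{j<k}\frac{e_{jk}(L)}{2(s_j-s_k)^2}.
$$
Since $\|f_0-\phi_{A(L)}\|_\gamma\le\varepsilon$, Lemma A.1(iv) gives $\|\nabla f_0\|_\gamma^2\ge r(1-C\varepsilon^{1/4})$. Replace $L$ by $LQ$, integrate, apply (A.6), and let $\varepsilon^2\downarrow\bar R$. ∎

### A.2 Proof of Theorem 2

Let $g=\max_j(s_j-s_{j+1})^{-1}$, so that $\mathcal V\asymp g^2+1/T$, and suppose $\mathcal V\to0$. Use the notation of Lemma A.3. Since $d$ ignores signs, we may take $a_{jj}\ge0$. With $\iota_j$ the $j$-th coordinate vector, independence of $\gamma$, $\epsilon$ and $X$ gives
$$
R(S)\le\sum_j\mathbb E\|\hat c_ja_j-\iota_j\|^2+\frac{\sigma^2}T\sum_j\mathbb E\hat c_j^2 .
$$
Both integrands are bounded. The complement of $\mathcal E\cap\{\xi\le g^{-1/2}\}$ has probability $O(g^4+e^{-T})=o(\mathcal V)$. On the event itself, the remainders in the expansions of $\hat c_ja_j$ in Lemma A.3(ii)–(iii) have second moments $o(\mathcal V)$. Since $\Xi$ has independent standard normal entries,
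$$
R(S)\le\frac{r\sigma^2}T+\sum_{j\ne k}\frac{s_j^2+s_k^2}{(s_j^2-s_k^2)^2}+o(\mathcal V)
=\mathcal V+\sum_{j<k}\frac1{(s_j+s_k)^2}+o(\mathcal V),
$$
uniformly in $S$. The last sum is $o(1/T)$.

If $\sqrt T/\lambda_r\to0$, then $\hat c_j=1+o(T^{-1/2})$ on $\mathcal E$, so the correction can be dropped. Theorem 1(i) gives the matching lower bound. It also shows that $\bar R\to0$ forces $\mathcal V\to0$. ∎

### A.3 Proof of Theorem 3

**Part (i).** Suppose the average probability of $\{d(\hat\gamma,\gamma^\nu)>\varepsilon\}$ is at most $1/20$. We show that $\varepsilon\ge c\varrho$.

Fix $j<r$, let $m=\lfloor(n-r+2)/2\rfloor$, and identify $\mathbb C^m$ with $\mathbb R^{2m}$. For a unit vector $z\in\mathbb C^m$, define $L(z)\in\mathrm{St}(2m+r-2,r)$ as follows. Columns $j$ and $j+1$ are $z$ and $\mathrm iz$, placed in the first $2m$ coordinates. The other columns are the last $r-2$ coordinate vectors.

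Take $U_0$ and $V_0$ with $2m+r-2$ orthonormal columns. If $U_0,V_0,z$ are independent and uniform, then $S(z)=U_0L(z)DL(z)'V_0'$ has law $dS$. We can therefore fix $U_0$, $V_0$ and the seed so that the error probability, averaged over uniform $z$, is at most $1/20$.

With $\mu=\sqrt T\,U_0L(z)\gamma$, the target is $A(z)\gamma$, where $\sigma_{\min}(A(z))\ge1$. For a small constant $c_0$, put
$$
\psi(z,\gamma)=(A(z)\gamma)^\downarrow,\qquad h=c_0\min\{(s_j-s_{j+1})^{-1},\ m/s_j^2\}.
$$
Assumption 2 gives $h\to0$.

*Step 1: a posterior draw.* Draw $\tilde z$ from the conditional law of $z$ given $(\gamma,X,y)$, conditionally independently of $z$. The estimator is as accurate for $\tilde z$ as for $z$, so
$$
\mathbb P\{\|\psi(z,\gamma)-\psi(\tilde z,\gamma)\|>2\varepsilon\}\le1/10. \tag{A.7}
$$
A unitary map of $\mathbb C^m$ acts on $(X,y)$ by orthogonal transformations, which preserve the law of the errors. So, given $\gamma$, the law of $(z,\tilde z)$ is unitarily invariant. Given $\gamma$ and $\zeta=\tilde z^*z$, the pair is therefore uniform among pairs of unit vectors with inner product $\zeta$.

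*Step 2: the two draws are far apart.* We claim that
$$
\mathbb P\{1-|\zeta|^2<h\}\le1/10. \tag{A.8}
$$
Generate $z=\sqrt{1-2h}\,w+\sqrt{2h}\,x$, with $w$ uniform and $x$ uniform on the unit sphere of the complex subspace $w^\perp$. Let $\mathbb Q$ be the joint law obtained when the data are generated from $w$ instead of $z$, with $\tilde z$ drawn by the same rule.

We have $\|z-w\|^2\le4h$ and $\|S(z)-S(w)\|_F\le4s_j\|z-w\|$. Hence
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le2h(16s_j^2+2T/\sigma^2)\le Cc_0m .
$$
On the event in (A.8), the squared distance from $z$ to the complex line through $\tilde z$ is below $h$. Projecting on $w^\perp$, the squared distance from $x$ to a complex line determined by $(w,\tilde z)$ is below $1/2$.

Under $\mathbb Q$, the vector $x$ is still uniform given $(w,\tilde z)$, so this squared distance is $\mathrm{Beta}(m-2,1)$. The event thus has $\mathbb Q$-probability at most $2^{-(m-2)}$. Fano's inequality, $\mathbb P(\mathcal A)\le(\mathrm{KL}+\log2)/\log(1/\mathbb Q(\mathcal A))$, gives (A.8) for small $c_0$ and large $m$.

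*Step 3: four such steps change the phase.* Let $1-|\zeta|^2\ge h$. Two unit vectors $a,b$ admit a unit vector $u$ with $u^*a=u^*b=\zeta$ whenever
$$
\big|a^*b-|\zeta|^2\big|\le1-|\zeta|^2 .
$$
Indeed, as $a_0,b_0$ range over unit vectors orthogonal to $u$, the pairs $\zeta u+\sqrt{1-|\zeta|^2}\,a_0$ and $\zeta u+\sqrt{1-|\zeta|^2}\,b_0$ realize every inner product in this disc. Pairs with equal inner products are unitarily equivalent.

Choose unit vectors with $z_3^*z_1=|\zeta|^2$, and set $z_5=e^{\mathrm ih}z_1$. Both $(z_3,z_1)$ and $(z_3,z_5)$ satisfy the condition. So there are unit vectors $z_2,z_4$ with
$$
z_2^*z_1=z_2^*z_3=z_4^*z_3=z_4^*z_5=\zeta .
$$
Apply one uniform unitary map to all five vectors. Then $z_1$ becomes uniform, and each of the four displayed pairs has the conditional law of $(z,\tilde z)$ given $(\gamma,\zeta)$. A union bound, (A.7) and (A.8) give
$$
\mathbb P\{\|\psi(e^{\mathrm ih}z,\gamma)-\psi(z,\gamma)\|>8\varepsilon\}\le4/10+1/10. \tag{A.9}
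$$

*Step 4: closing the loop.* Let $J_h$ be the rotation by $h$ in coordinates $(j,j+1)$, so that $L(e^{\mathrm ih}z)=L(z)J_h$. The parameters $(z,\gamma)$ and $(e^{\mathrm ih}z,J_h'\gamma)$ have the same distribution and the same $\mu$. By (A.4), their signals differ by at most $\sqrt2c_0$. Their data can thus be coupled to agree with probability at least $9/10$, and
$$
\mathbb P\{\|\psi(z,\gamma)-\psi(e^{\mathrm ih}z,J_h'\gamma)\|>2\varepsilon\}\le1/5 .
$$
Write $A=A(e^{\mathrm ih}z)$, which is independent of $\gamma$. Combining the last bound with (A.9) gives
$$
\mathbb P\{d(A\gamma,AJ_h'\gamma)\le10\varepsilon\}\ge3/10. \tag{A.10}
$$

For small $h$ we have $d(A,AJ_h')\ge h$. For $\Pi=I$ this follows from $\|A(I-J_h')\|_F\ge\|I-J_h\|_F$. Any other $\Pi\in\mathcal G$ has a complex unit left eigenvector $x$ with eigenvalue $\vartheta$ such that $|\vartheta-1|\ge c$. Then
$$
\|x^*(\Pi A-AJ_h')\|=\|x^*A(\vartheta I-J_h')\|\ge c-h\ge h .
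$$
Lemma A.1(i) and (A.10) now give $\varepsilon\ge ch$.

Finally take $h=c_0/\sqrt T$ and compare $(z,\gamma)$ with $(z,J_h'\gamma)$. The expected total variation distance is at most $1/10$, so (A.10) holds with $A=A(z)$. Hence $\varepsilon\ge c/\sqrt T$. As $j$ was arbitrary and $m\asymp n$, we obtain $\varepsilon\ge c\varrho$.

**Part (ii).** Note that $\varrho\to0$. If $(s_j-s_{j+1})^{-1}\le\varrho$ for all $j$, set $q=0$. Otherwise let $q-1$ be the largest $j$ for which this fails. In that case $n/s_{q-1}^2\le\varrho$ and $s_{q-1}-s_q\le\sqrt T=o(s_r)$, so $n/s_q^2\le2\varrho$. In both cases,
$$
|s_j-s_k|\ge1/\varrho\quad\text{if }j\ne k\text{ and }\max(j,k)>q. \tag{A.11}
$$
All stochastic orders below are uniform in $S$. Lemma A.3(ii) gives $\hat\gamma_j^{\rm pc}=\bar a_j'\gamma+O_p(T^{-1/2})$. For $j>q$, Lemma A.3(i) and (A.11) then give $\hat\gamma^{\rm pc}_j=\pm\gamma_j+O_p(\varrho)$. We keep the PC normalization and estimator for these coordinates.

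Let $(Y,\hat Y)=(U,\hat U)$ if $T\le N$, and $(Y,\hat Y)=(V,\hat V)$ otherwise. We claim that
$$
\bar a_j=Y'\hat Y\iota_j+O_p(\varrho),\qquad j\le q. \tag{A.12}
$$
If $T\le N$, this holds because $\|a_j\|=1+O_p(T/s_j^2)$. If $N<T$, Lemma A.3(i), $\|U'EV\|=O_p(1)$ and $\|U'E\|=O_p(\sqrt N)$ give
$$
\hat s_ja_j=DV'\hat v_j+U'E\hat v_j=s_jV'\hat v_j+O_p(1+N/s_j).
$$
Also $\|V'\hat v_j\|=1+O_p(N/s_j^2)$. Scaling both sides to unit length proves (A.12).

Let the subscript $(1)$ denote the first $q$ columns or entries. By (A.11), (A.12) and Lemma A.3(i),
$$
\hat\gamma^{\rm pc}_{(1)}=\hat Y_{(1)}'Y_{(1)}\gamma_{(1)}+O_p(\varrho),\qquad
\Delta:=\|\hat Y_{(1)}\hat Y_{(1)}'-Y_{(1)}Y_{(1)}'\|_F=O_p(\sqrt\varrho).
$$
Choose $M$ with $\mathbb P(\Delta>M\sqrt\varrho)\le\eta$, and use the Gaussian anchor with $\kappa=\eta^2/(M^2\varrho)\to\infty$.

Define the first $q$ factors to be $\sqrt T\,U_{(1)}H(Y_{(1)})$. They do not depend on the choice of singular value decomposition, since such a choice multiplies $U_{(1)}$ and $V_{(1)}$ by the same orthogonal matrix. Their coefficient is $H(Y_{(1)})'\gamma_{(1)}$, which we estimate by $H(\hat Y_{(1)})'\hat\gamma^{\rm pc}_{(1)}$.

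Apply Lemma A.4 conditionally on the data. The error is at most $C_\eta\varrho$ outside an event of probability $C\eta$. Rescaling $\eta$ completes the proof. ∎

### A.4 Proof of Theorem 4

Let $P^\perp=I-UU'$. Weyl's inequality gives $\hat s_r=s_r(1+o_p(1))$. The identity $P^\perp\hat U=P^\perp E\hat V\hat D^{-1}$ and its analogue for $X'$ then give
$$
\|P^\perp\hat U\|+\|(I-VV')\hat V\|=O_p(\omega).
$$
Put $\tilde U=\hat UH(\hat U)$ and $U^\nu=UH(U)$. In Lemma A.4 we have $\Delta=O_p(\omega)$. For either anchor, $\kappa^a\omega\to0$ and $\omega^2+\omega/\sqrt\kappa=o(T^{-1/2})$. Applying that lemma conditionally on $X$ gives the first claim,
$$
\tilde U'U^\nu=I_r+o_p(T^{-1/2}). \tag{A.13}
$$
Consequently
$$
\tilde U-U^\nu=U^\nu(U^{\nu\prime}\tilde U-I_r)+P^\perp\tilde U=P^\perp\tilde U+o_p(T^{-1/2})=o_p(1). \tag{A.14}
$$
The estimation error satisfies
$$
\sqrt T(\tilde\delta-\delta^\nu)=(T^{-1}\tilde Z'\tilde Z)^{-1}\big\{T^{-1/2}\tilde Z'\epsilon+\tilde Z'(U^\nu-\tilde U)\gamma^\nu\big\}.
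$$
By (A.14), $T^{-1}\tilde Z'\tilde Z=T^{-1}Z^{\nu\prime}Z^\nu+o_p(1)$. By (A.14) and Assumption 3(ii), $(\tilde U-U^\nu)'\epsilon=o_p(1)$.

The factor block of $\tilde Z'(U^\nu-\tilde U)$ is $o_p(1)$ by (A.13). For the $W$ block, $\|W\|=O(\sqrt T)$, and Assumption 3(i) gives $\|W'P^\perp EV\|=O_p(\sqrt T)$. Therefore
$$
\|W'P^\perp\tilde U\|\le\frac{\|W'P^\perp EV\|+\|W\|\,\|E\|\,\|(I-VV')\hat V\|}{\hat s_r}=O_p(\lambda_r^{-1/2}+\sqrt T\omega^2)=o_p(1).
$$
With (A.14), this proves the expansion.

The studentized statistic equals $\Phi'\Sigma_\delta^{-1/2}\Sigma_{ZZ}^{-1}T^{-1/2}Z^{0\prime}\epsilon+o_p(1)$. Since $\Phi$ is orthogonal and independent of $\epsilon$, its limit is standard normal. ∎

### A.5 Auxiliary lemmas

**Lemma A.1.** *Let $A,B,A_1,A_2$ be $r\times r$ matrices. Constants depend only on $r$.*

*(i) For $t>0$, $\mathbb P\{d(A\gamma,B\gamma)\le t\}\le Ct/d(A,B)$.*

*(ii) For $i=1,2$, suppose that $\mathbb P\{d(\hat\gamma,A_i\gamma)>\varepsilon\}\le1/20$ when the data have law $P_{i,\gamma}$ given $\gamma$. If $\mathbb E\,\mathrm{TV}(P_{1,\gamma},P_{2,\gamma})\le1/10$, then $d(A_1,A_2)\le C\varepsilon$.*

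*(iii) If $\sigma_{\min}(A)\ge1/2$ and $\|A-B\|_F=h$, then $\|\phi_A-\phi_B\|_\gamma\ge h(1-C\sqrt h)$.*

*(iv) If $\sigma_{\min}(A)\ge1$, $f$ is continuously differentiable and $\|f-\phi_A\|_\gamma\le\varepsilon\le1$, then $\|\nabla f\|_\gamma^2\ge r(1-C\varepsilon^{1/4})$.*

*Proof.* (i) For each $\Pi$, some row of $A-\Pi B$ has norm at least $d(A,B)/\sqrt r$. Bound the normal density of its product with $\gamma$, and sum over $\Pi$.

(ii) Couple the two data sets maximally. With probability at least $4/5$ they agree and both errors are at most $\varepsilon$. Then $d(A_1\gamma,A_2\gamma)\le2\varepsilon$, and (i) applies.

(iii) The map $a\mapsto a^\downarrow$ equals a fixed element of $\mathcal G$ on each region cut out by the finitely many hyperplanes $a_i=0$ and $a_i=\pm a_l$. A hyperplane with unit normal $x$ separates $A\gamma$ from $B\gamma$ with probability $\angle(A'x,B'x)/\pi\le Ch$. Outside an event of probability $Ch$, we thus have $\|\phi_A(\gamma)-\phi_B(\gamma)\|=\|(A-B)\gamma\|$. By Cauchy–Schwarz, that event contributes at most $Ch^{5/2}$ to $\mathbb E\|(A-B)\gamma\|^2=h^2$.

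(iv) Let $\gamma(t)=\gamma\cos t+\tilde\gamma\sin t$, with $\tilde\gamma$ an independent copy of $\gamma$, and let $h=\sqrt\varepsilon$. For each $t$, the vector $\gamma(t)$ and its derivative are independent and standard normal. Hence $\|f(\gamma(h))-f(\gamma)\|_{L^2}\le h\|\nabla f\|_\gamma$.

Each hyperplane separates $A\gamma(h)$ from $A\gamma$ with probability $h/\pi$. If none does, then $\|\phi_A(\gamma(h))-\phi_A(\gamma)\|\ge\|\gamma(h)-\gamma\|$. Arguing as in (iii),
$$
h\|\nabla f\|_\gamma\ge2\sqrt r\sin(h/2)(1-C\sqrt h)-2h^2,
$$
which gives the claim. ∎

**Lemma A.2.** *Let $A:\mathcal L\to\mathbb R^{r\times r}$ satisfy $\sigma_{\min}(A(L))\ge1$. Suppose that, for some $\eta>0$ and $\delta\le1/10$, we have $d(A(L),A(\tilde L))\le\delta$ whenever $\|L-\tilde L\|\le\eta$. Then there is a continuous $\bar A$ with $d(\bar A(L),A(L))\le\delta$ for all $L$.*

*Proof.* Take a finite continuous partition of unity $\{\varphi_i\}$, with $\varphi_i$ supported within $\eta/2$ of a point $L_i$. For $\|L-L_i\|\le\eta$, let $A_i(L)$ be the element of $\mathcal GA(L_i)$ within $\delta$ of $A(L)$. It is unique by (A.1). Then $\tilde A(L)=\sum_i\varphi_i(L)A_i(L)$ is within $\delta$ of $A(L)$, and so is invertible.

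Let $\|\tilde L-L\|\le\eta/2$, and choose $\Pi$ with $\|A(\tilde L)-\Pi A(L)\|_F\le\delta$. If $\varphi_i(L)+\varphi_i(\tilde L)>0$, then $A_i(\tilde L)$ and $\Pi A_i(L)$ lie in the same orbit and are within $3\delta$ of each other. By (A.1) they are equal. Thus $\tilde A(\tilde L)=\Pi\sum_i\varphi_i(\tilde L)A_i(L)$.

It follows that $L\mapsto\mathcal G\tilde A(L)$ is continuous into the orbit space of $GL(r)$. The finite group $\mathcal G$ acts freely, so the quotient map is a covering. As $\mathcal L$ is a simply connected manifold, the map has a continuous lift $\bar A$. ∎

The next lemma removes the scalar part of a Schur complement, a device that Dinh, Le and Ho (2026) use for sample covariance matrices. Write $\Xi=U'EV$, $a_j=U'\hat u_j=(a_{kj})_k$ and $\bar a_j=a_j/\|a_j\|$. The event $\mathcal E=\{\|E\|\le3\sqrt{N+T}\}$ has probability at least $1-e^{-(N+T)}$ by Gaussian concentration.

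**Lemma A.3.** *Let Assumptions 1 and 2 hold. There is a random variable $\xi\ge1$, each of whose moments is bounded uniformly in $N$, $T$ and $S$, such that the following hold on $\mathcal E$ for large $N,T$ and all $j,k\le r$.*

*(i) $|s_j-s_k|\,|u_k'\hat u_j|\le C\xi$ and $\|(I-UU')\hat u_j\|^2\le C\xi T/s_j^2$. The same bounds hold for right singular vectors, with $N$ in place of $T$.*

*(ii) $\|a_j\|=1+O(\omega^2)$, $\hat c_j=1+O(1/\lambda_j)$ and $\hat c_ja_j=\bar a_j+O(\xi\omega^2/\sqrt T)$.*

*(iii) Suppose $g=\max_l(s_l-s_{l+1})^{-1}\to0$, $\xi\le g^{-1/2}$ and $a_{jj}\ge0$. Then $\bar a_{jj}=1+O(\xi^2g^2)$, and for $k\ne j$,*
$$
\bar a_{kj}=\frac{s_k\Xi_{jk}+s_j\Xi_{kj}}{s_j^2-s_k^2}+O\big(\xi^3g(g+\omega)\big).
$$

*Proof.* Complete $U$ to an orthogonal matrix $(U,U_\perp)$, and put
$$
X_1=U'X,\quad X_2=U_\perp'X,\quad M=X_1X_1',\quad\Gamma=X_2X_1'M^{-1/2},\quad\Omega=X_2X_2'-\Gamma\Gamma'.
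$$
Given $X_1$, the matrix $\Gamma$ is standard Gaussian and independent of $\Omega\succeq0$. For $z\ge2\|\Omega\|$ and $l=1,2$, define
$$
\Psi_l(z)=\Gamma'(I-\Omega/z)^{-l}\Gamma,\qquad m_l(z)=\mathrm{tr}(I-\Omega/z)^{-l}\le4T .
$$
With $\bar\Omega=\Omega/\|\Omega\|$, a power series expansion gives
$$
\sup_z\|\Psi_l(z)-m_l(z)I\|\le\sum_{i\ge0}(i+1)2^{-i}\big\|\Gamma'\bar\Omega^i\Gamma-\mathrm{tr}(\bar\Omega^i)I\big\|.
$$
Each norm on the right has $L^k$ norm at most $C_k\sqrt T$, by the moment bound for Gaussian quadratic forms. We can therefore choose $\xi$ so that
$$
\sup_z\|\Psi_l(z)-m_l(z)I\|\le\xi\sqrt T,\qquad\|\Xi\|\le\xi,\qquad\|U'EE'U-NI\|\le\xi\sqrt N,
$$
and so that the analogous bounds hold for $X'$.

On $\mathcal E$ we have $z_j:=\hat s_j^2=s_j^2(1+O(\omega))$, and both $\|\Omega\|$ and $\|\Psi_l(z_j)\|$ are $O(\omega^2z_j)$. Write $\hat u_j=Ua_j+U_\perp b$ and $x=M^{-1/2}a_j$. The equation $XX'\hat u_j=z_j\hat u_j$ reads
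$$
Mx+\Gamma'b=z_jx,\qquad\Gamma(Mx+\Gamma'b)+\Omega b=z_jb .
$$
Hence $b=(I-\Omega/z_j)^{-1}\Gamma x$. With all functions evaluated at $z_j$,
$$
(M+\Psi_1)x=z_jx,\qquad\|a_j\|^2=x'(z_jI-\Psi_1)x,\qquad\|b\|^2=x'\Psi_2x. \tag{A.15}
$$
These identities give $\|x\|\asymp1/s_j$, $\|b\|=O(\omega)$ and $\|b\|^2\le C\xi T/s_j^2$. They also give
$$
\|a_j\|^{-2}=1+\frac{\|b\|^2}{\|a_j\|^2}=1+\frac{m_2}{z_j-m_1}+O(\xi\sqrt T/s_j^2).
$$
The matrix $XX'-U_\perp\Omega U_\perp'$ is positive semidefinite of rank $r$, so eigenvalue interlacing gives $|\hat m_{l,j}-m_l(z_j)|\le3r$. Since $\sqrt T/s_j^2\le\omega^2/\sqrt T$, part (ii) follows.

Next, $M=D^2+D\Xi'+\Xi D+U'EE'U$, and row $k$ of $M^{1/2}$ has norm $M_{kk}^{1/2}\le Cs_k$. Put $t_j=\{z_j-m_1(z_j)-N\}^{1/2}=s_j(1+O(\omega))$. Multiplying the first equation of (A.15) by $M^{1/2}$ gives
$$
(t_j^2-s_k^2)\bar a_{kj}=\sum_l(s_k\Xi_{lk}+s_l\Xi_{kl})\bar a_{lj}+O(\xi\omega s_k). \tag{A.16}
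$$
Moreover $\|Da_j\|=\|S'\hat u_j\|\le\hat s_j+\|E\|\le Cs_j$. The right side of (A.16) is thus $O(\xi(s_j+s_k))$, so
$$
|t_j-s_k|\,|a_{kj}|\le C\xi .
$$
Since $|\det U'\hat U|\ge1/2$, some permutation $k(\cdot)$ has $|a_{k(j)j}|\ge1/(2\,r!)$ for all $j$. Hence $|t_j-s_{k(j)}|\le C\xi$. The sequence $(t_j)$ is nonincreasing because $m_1$ is decreasing. Sorting does not increase the maximum distance between two sequences, so $|t_j-s_j|\le C\xi$. This proves (i) for left singular vectors, and transposition gives the rest.

For (iii), part (i) gives, for $l\ne j$,
$$
|\bar a_{lj}|\le C\xi g,\qquad s_l|\bar a_{lj}|\le C\xi(1+s_jg).
$$
In particular $\bar a_{jj}=1+O(\xi^2g^2)$. Since $1\le\omega s_j$, the right side of (A.16) equals
$$
s_k\Xi_{jk}+s_j\Xi_{kj}+O\big(\xi^3(s_j+s_k)(g+\omega)\big).
$$
Divide by $t_j^2-s_k^2=(s_j^2-s_k^2)(1+O(\xi g))$. ∎

**Lemma A.4.** *Let $q\ge2$, let $Y,\hat Y\in\mathrm{St}(\ell,q)$ be nonrandom, and put $\Delta=\|YY'-\hat Y\hat Y'\|_F$. Let $a=1/2$ for the Gaussian anchor and $a=1$ for the sign anchor. For every $\eta>0$ there is $C_\eta$ such that, for $\kappa\ge C_\eta$,*
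$$
\mathbb P\Big\{\big\|H(\hat Y)'\hat Y'YH(Y)-I_q\big\|>C_\eta\big(\Delta^2+\Delta/\sqrt\kappa\big)\Big\}\le\eta+C\kappa^a\Delta .
$$
*The constant $C$ depends only on $q$, and $C_\eta$ only on $q$ and $\eta$.*

*Proof.* Let $P=YY'$ and $\hat P=\hat Y\hat Y'$. We first show that $\mathbb P\{G(P)\ne G(\hat P)\}\le C\kappa^a\Delta$.

For the Gaussian anchor, the earliest Poisson point under the graph of $p_P$ is uniform on that region, so $G(P)$ has density $p_P$. The two anchors agree if the earliest point under either graph lies under both. This has probability $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\mathrm{TV}$, where TV is the distance between $p_P$ and $p_{\hat P}$. Their Kullback–Leibler divergence is $q(\kappa+\kappa^{-1}-2)\Delta^2/4$, and Pinsker's inequality gives the bound.

For the sign anchor, each of the $q\kappa$ signs changes with probability
$$
\pi^{-1}\mathbb E\,\angle(Pg_{0k},\hat Pg_{0k})\le\mathbb E\frac{\|(P-\hat P)g_{0k}\|}{\|Pg_{0k}\|}\le C\Delta .
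$$
The last step is Hölder's inequality with exponents $3$ and $3/2$, and uses $q\ge2$.

Next write $G=G(P)=YM+B$. For the Gaussian anchor take $M=Y'G$. For the sign anchor let column $k$ of $M$ be $\sqrt{2/\pi}\,Y'g_{0k}/\|Y'g_{0k}\|$, so that $YM$ is the conditional mean of $G$ given the $g_{0k}$. In both cases $M$ is almost surely invertible, its law depends only on $q$, and $\mathbb E\|x'B\|^2\le q\|x\|^2/\kappa$ for nonrandom $x$.

The singular values of $\hat Y'Y$ are $1-O(\Delta^2)$, so $\hat Y'Y=Q+O(\Delta^2)$ for an orthogonal matrix $Q$. Also $\|(I-P)\hat Y\|_F\le\Delta$. For large $\kappa$, the following therefore hold with probability at least $1-\eta$. The singular values of $Y'G=M+Y'B$ lie in $[1/C_\eta,C_\eta]$, and
$$
\|\hat Y'G-QY'G\|\le\|\hat Y'Y-Q\|\,\|Y'G\|+\|\hat Y'(I-P)B\|\le C_\eta(\Delta^2+\Delta/\sqrt\kappa).
$$
The norm in the statement is at most $2$, so we may assume that the right side is small. The map $\mathrm{pol}$ is Lipschitz near any compact set of invertible matrices, and $\mathrm{pol}(QY'G)=QH(Y)$. When the anchors agree, it follows that $\|H(\hat Y)-QH(Y)\|\le C_\eta(\Delta^2+\Delta/\sqrt\kappa)$. Together with $\hat Y'Y=Q+O(\Delta^2)$, this proves the lemma. ∎
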